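\documentclass[leqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\fp{\mathfrak{p}}
\def\sk{\mathsf{k}}
\def\ep{\varepsilon}
\def\one{\mathbf{1}}
\def\Dom{\operatorname{Dom}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf Limits of the core property of polynomials\\ for Ginibre interacting Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osada and Tanemura showed that polynomials in linear statistics are a core of Dirichlet forms arising in random matrix theory, that is, a core of $(1-L)^{1/2}$, where $L$ is the generator. We find two barriers to strengthening this result, for the complex Ginibre ensemble with $2\le N\le\infty$ particles. The polynomials lie in the domain of the $L^p$-generator for every $p<\infty$, and in that of $(1-L)^s$ for every $s<2$. Yet neither they nor the local smooth functions are a core when $p>3+\sqrt5$ or $s>(1+\sqrt5)/2$, respectively. In particular, $L^p$-uniqueness fails for the infinite Ginibre interacting Brownian motion when $p>3+\sqrt5$. For every finite $N\ge2$ both bounds are exact: the polynomials are a core at and below them. We do not prove this converse for $N=\infty$.
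\end{abstract}

\section{Introduction.}

The eigenvalues of Gaussian random matrices repel one another through the logarithmic potential. For Hermitian ensembles they lie on a line, and their scaling limits are the sine and Airy random point fields. For an $N\times N$ matrix with independent standard complex Gaussian entries they lie in the plane, with density proportional to
$$
w_N(z)=e^{-|z|^2}\prod_{i<j}|z_i-z_j|^2,\qquad z\in\C^N
$$
\cite{Gin}. Let $\mu_N$ be the law of the configuration $\xi=\sum_i\delta_{z_i}$. The limit $\mu_\infty$ is the Ginibre random point field. The associated reversible dynamics is
$$
dX_i=dB_i-X_i\,dt+\lim_{R\to\infty}\sum_{j\ne i,\ |X_j|<R}\frac{X_i-X_j}{|X_i-X_j|^2}\,dt .
$$
For $N=\infty$ it was constructed by Osada \cite{O12,O13} through a Dirichlet form. For finite $N$ see \cite{BCF}.

The theorem of Osada and Tanemura \cite{OT}, whose hypotheses cover the sine, Airy and Ginibre fields, says that the polynomials in linear statistics are a core of the Dirichlet form. Its purpose is to identify dynamics that are constructed by different methods but agree on polynomials. A core of the form yields only an inclusion of domains, so their scheme also needs uniqueness for an infinite-dimensional SDE; see also \cite{KOT}. A core of the generator $L$ would determine the semigroup directly.

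We therefore ask how far the core property extends. There are two standard scales. The first consists of the powers $(1-L)^s$. Here $s=1/2$ is the case of \cite{OT}, and $s=1$ is essential self-adjointness. The second consists of the generators $L_p$ on $L^p$, for which the core property is called $L^p$-uniqueness \cite{Ebe}. We prove that for the Ginibre dynamics, finite or infinite, the core property fails beyond
$$
s_*=\frac{1+\sqrt5}{2}\qquad\text{and}\qquad p_*=3+\sqrt5 .
$$
For each finite $N\ge2$ we prove that it holds up to and including these values.

The particles never collide, but the obstruction comes from collisions. In the relative coordinate $re^{i\theta}$ of a close pair, the leading part of the generator is
\begin{equation}\label{L0}
L_0=\frac12\Big(\partial_r^2+\frac3r\partial_r+\frac1{r^2}\partial_\theta^2\Big).
\end{equation}
The particles are unlabeled, so the lowest nonconstant angular mode is $\cos2\theta$. With $\alpha=\sqrt5-1$ we have
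\begin{equation}\label{roots}
L_0(r^{\alpha}\cos2\theta)=L_0(r^{-\alpha-2}\cos2\theta)=0,\qquad
p_*=\frac4{2-\alpha},\qquad s_*=1+\frac\alpha2 .
\end{equation}
Functions in the domain of $L$ may contain the term $r^\alpha\cos2\theta$, and smooth functions cannot. Beyond $p_*$ and $s_*$ the graph norm detects this term. On the line there is no angular variable, and the symmetric eigenfunctions of the finite Dyson model with Ornstein--Uhlenbeck drift are polynomials \cite{BF}.

Non-uniqueness caused by a singular solution is a classical phenomenon, and Eberle \cite{Ebe} gives many examples. Operators of the type \eqref{L0} with one singular point are studied in \cite{MSS}. Regularity for weights that degenerate on one smooth submanifold is studied in \cite{CFV}. In the positive direction, cutting off the Ginibre collision set works only for $p\le2$. Criteria that require a locally $2p$-integrable drift, as in \cite{Lis}, apply only for $p<2$. We know of no earlier result on the failure of the core property for the Ginibre dynamics, or on either threshold.

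Two difficulties separate \eqref{roots} from the theorems.

\smallskip\noindent
(i) The singular solution must be placed among infinitely many particles whose forces are only conditionally summable. This is done in Section 4.

\smallskip\noindent
(ii) Multiple collisions must be shown not to lower the thresholds. Cutting off two simultaneous pair collisions works only for $p\le4$, and cutting off triple collisions only for $p\le5$. In Section 5 we show that H\"older continuity with exponent above $2\alpha-2=0.472\ldots$ is enough. We obtain such an exponent from the sharp Poincar\'e inequality of Suzuki \cite{Suz} and Chafa\"{\i} \cite{Cha}.

\section{Preliminaries}

Fix $2\le N\le\infty$ and put $\mu=\mu_N$. We identify $\C$ with $\R^2$ and write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. A function $f$ of the configuration is {\it local} if it depends only on the particles in some compact set $K$. It is {\it smooth} if it is a smooth function of the positions for each number of particles. Let $\cD_\infty$ be the set of local smooth functions. The set $\cP$ of {\it polynomials} is the algebra generated by the constants and the linear statistics $\br{\phi,\xi}=\sum_i\phi(z_i)$, $\phi\in C_0^\infty(\C)$.

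The Dirichlet form $(\cE,\cD)$ is the closure of
$$
\cE(f,g)=\frac12\int\sum_i\nabla_if\cdot\nabla_ig\,d\mu
$$
on the functions of finite energy in $\cD_\infty\cap L^2(\mu)$ \cite{O13}. Let $L$ be its generator, $T_t$ its semigroup, and $A=1-L$. For $1\le p<\infty$ let $L_p$ be the generator of $T_t$ on $L^p(\mu)$. Domains carry their graph norms, and a {\it core} is a dense subspace of the domain. We shall often use
\begin{equation}\label{interp}
\|A^{\pm\sigma}f\|_2\le\|f\|_2^{1-\sigma}\|A^{\pm1}f\|_2^\sigma,\qquad 0\le\sigma\le1 .
\end{equation}

The measure $\mu_N$ is determinantal with kernel
$$
K_N(z,z')=\sum_{0\le k<N}\varphi_k(z)\overline{\varphi_k(z')},\qquad
\varphi_k(z)=\frac{z^ke^{-|z|^2/2}}{\sqrt{\pi k!}} .
$$
We refer to \cite{Sos} for standard facts on such measures. The correlation functions satisfy $\rho^n_N\le\pi^{-n}$ and converge pointwise as $N\to\infty$. Hence, for bounded $K$, all moments of $\xi(K)$ are bounded uniformly in $N$, and the law of the configuration in $K$ converges in total variation. Moreover, $\rho^2_N(z,z')\le C|z-z'|^2$ on $K^2$, so
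\begin{equation}\label{close}
\mu(\text{two particles in $K$ are within distance $\ep$})\le C\ep^4 .
\end{equation}
By H\"older's inequality, the sum of $|z_i-z_j|^{-a}$ over the pairs in $K$ is in $L^q(\mu)$ whenever $aq<4$.

Throughout, $\delta>0$ is arbitrarily small, and constants may depend on it. The letter $Y$ denotes a nonnegative random variable with all moments finite. It may change from line to line, but does not depend on the approximation parameters $\ep$ and $n$.

Fix a smooth, radial, radially nonincreasing function $\zeta$ with $\zeta=1$ on $\{|z|\le1\}$ and $\zeta=0$ on $\{|z|\ge2\}$. Put $\zeta_n(z)=\zeta(2^{-n}z)$ and $\sk(z)=z/|z|^2$.

The next inequality is due to Suzuki and Chafa\"{\i}. We recall the complex-analytic proof for completeness.

\begin{lem}[\cite{Suz,Cha}]\label{l:poin}
Let $1\le N<\infty$, and let $f$ be a real symmetric Lipschitz function on $\C^N$. Then $\operatorname{Var}_{\mu_N}f\le\frac12\int|\nabla f|^2d\mu_N$.
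\end{lem}

\begin{proof}
Assume that $f$ has mean zero, and let $W=\prod_{i<j}(z_i-z_j)$. The projection of $fW$ onto the entire functions in $L^2(e^{-|z|^2}dz)$ is alternating, so it equals $hW$ with $h$ entire. The Gaussian $\bar\partial$-estimate gives
$\|f-h\|_2^2\le\sum_i\|\bar\partial_if\|_2^2=\frac14\|\nabla f\|_2^2$.
The function $h$ has mean zero, so $h\perp\bar h$ by rotation invariance. Since $f$ is real, Bessel's inequality gives $2\|h\|_2^2\le\|f\|_2^2$. Thus $\|f\|_2^2\le2\|f-h\|_2^2$.
\end{proof}

\begin{lem}\label{l:far}
Let $\Phi_n(z)=\sum_j(\zeta_{n+1}-\zeta_n)(z_j)\,\sk(z-z_j)$. For each $q<\infty$ there are $c,C>0$, independent of $n\ge0$ and $N\le\infty$, such that
$$
\big\|\,\|\Phi_n\|_{C^2(\{|z|\le2^{n-2}\})}\big\|_q\le C2^{-cn}.
$$
\end{lem}

\begin{proof}
Fix $|z|\le2^{n-1}$. Each component of $\Phi_n(z)$ is a linear statistic $\br{\phi,\xi}$ with $|\phi|\le C2^{-n}$, $|\nabla\phi|\le C4^{-n}$, and support of area $O(4^n)$. Its mean is zero because $\rho_N^1$ is radial. Its variance is $O(4^{-n})$ by Lemma \ref{l:poin}, and this bound passes to $N=\infty$. Also,
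$$
\int e^{\pm\br{\phi,\xi}}d\mu=\det\big(1+(e^{\pm\phi}-1)K_N\big)\le\exp\int(e^{\pm\phi}-1)\rho_N^1\le C .
$$
H\"older's inequality gives $\|\Phi_n(z)\|_q\le C2^{-cn}$. Since $\Phi_n$ is antiholomorphic in $\{|z|<2^n\}$, Cauchy's formula completes the proof.
\end{proof}

We can thus define
$$
b_i=-z_i+\lim_{n\to\infty}\sum_{j\ne i}\zeta_n(z_j)\,\sk(z_i-z_j),\qquad
\cL=\sum_i\Big(\frac12\Delta_i+b_i\cdot\nabla_i\Big).
$$
Let $\cS$ be the set of $f\in\cD_\infty$ whose partial derivatives of orders $0,1,2$ are bounded by a polynomial in $\xi(K)$ for some compact $K$. Then $\cP\subset\cS$.

A smooth vector field $V_i=V(z_i,\xi-\delta_{z_i})\in\R^2$ is called {\it tame} if there is a compact $K$ with the following properties: $V_i=0$ for $z_i\notin K$, $V$ depends only on the particles in $K$, and $V$ and its first derivatives are bounded by a polynomial in $\xi(K)$. The next lemma is a form of Osada's integration by parts formula \cite{O12}.

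\begin{lem}\label{l:ibp}
Every tame vector field satisfies
\begin{equation}\label{ibp}
\int\sum_i\Big(\frac12\operatorname{div}_iV_i+b_i\cdot V_i\Big)d\mu=0 .
\end{equation}
If $f\in\cS$, then $|\cL f|\le Y$, $f\in\Dom(L_p)$ for all $p<\infty$, and $Lf=\cL f$.
\end{lem}

\begin{proof}
For finite $N$, \eqref{ibp} holds because $2b_i=\nabla_i\log w_N$. By Lemma \ref{l:far}, stopping the limit in $b_i$ at level $n$ changes the integral by $o(1)$, uniformly in $N$. The resulting integrand is local, and is bounded in $L^{3/2}(\mu_N)$ uniformly in $N$ by the bounds on $\rho^n_N$. Letting $N\to\infty$ and then $n\to\infty$ proves \eqref{ibp} for $N=\infty$.

If $f\in\cS$, symmetry gives
\begin{equation}\label{sym}
|\nabla_if-\nabla_jf|\le Y|z_i-z_j| .
\end{equation}
Grouping the singular terms in pairs, we get $|\cL f|\le Y$. Taking $V=h\nabla f$ gives $\cE(f,h)=-\int h\,\cL f\,d\mu$ for $h\in\cS$.

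It remains to show that $\cS$ is dense in $\cD$. Let $h\in\cD_\infty\cap L^2(\mu)$ have finite energy and depend only on the particles in $K$. Choose $\phi\in C_0^\infty(\C)$ equal to $1$ on $K$, and put
\begin{equation}\label{tau}
\tau_n=\zeta\big(\br{\phi^2,\xi}/n\big).
\end{equation}
Then $\tau_nh\in\cS$ and $\sum_i|\nabla_i\tau_n|^2\le C/n$. Hence $\tau_nh\to h$ in $\cD$.
\end{proof}

\section{Main results.}

Recall that $p_*=3+\sqrt5$ and $s_*=(1+\sqrt5)/2$. Below, $1\le p<\infty$ and $s>0$.

\begin{thm}\label{th:neg}
Let $2\le N\le\infty$.

\noindent{\rm(1)} $\cP\subset\Dom(L_p)$ for all $p$, and $\cP\subset\Dom(A^s)$ for all $s<2$.

\noindent{\rm(2)} Let $\mathcal X$ be $\Dom(L_p)$ with $p>p_*$, or $\Dom(A^s)$ with $s>s_*$. Then the closure of $\cD_\infty\cap\mathcal X$ has infinite codimension in $\mathcal X$. In particular, $\cP$ is not a core.
\end{thm}

\begin{thm}\label{th:pos}
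Let $2\le N<\infty$. Then $\cP$ is a core of $L_p$ if and only if $p\le p_*$, and $\cP$ is a core of $A^s$ if and only if $s\le s_*$.
\end{thm}

The constants in the proof of Theorem \ref{th:pos} depend on $N$. For $N=\infty$ we obtain only the obstruction, and we make no claim about essential self-adjointness.

\begin{cor}
Let $2\le N\le\infty$ and $p>p_*$. Then infinitely many strongly continuous semigroups on $L^p(\mu_N)$ have a generator that extends $(\cL,\cP)$. If $N<\infty$ and $p\le p_*$, then $T_t$ is the only such semigroup.
\end{cor}

\begin{proof}
We use a theorem of Arendt \cite[A-II, Theorem 1.33]{Nag}. The restriction of a generator to a subspace of its domain has exactly one generator extension if the subspace is a core, and infinitely many otherwise.
\end{proof}

The additional semigroups are not asserted to be Markovian.

\section{Proof of Theorem \ref{th:neg}.}

We first construct functions that single out one pair of particles. Let $U(x,y)$ be a function on $\C^2$ that is even in $x$, smooth for $x\ne0$, and supported in $\{|x|,|y|\le1/2\}$. Put
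\begin{equation}\label{lift}
[U](\xi)=\sum_{i<j}U\Big(\frac{z_i-z_j}{\sqrt2},\frac{z_i+z_j}{\sqrt2}\Big)\prod_{l\ne i,j}\big(1-\zeta_1(z_l)\big).
\end{equation}
If $U$ is smooth, then $[U]\in\cS$. Let $\Omega$ be the event that $\{|z|<2\}$ contains exactly two particles $z_1,z_2$, and that
$$
x=re^{i\theta}=\frac{z_1-z_2}{\sqrt2},\qquad y=\frac{z_1+z_2}{\sqrt2}
$$
satisfy $|x|,|y|\le1/2$. Then $[U]=\one_\Omega\,\Pi\,U(x,y)$, where $\Pi=\prod_{l\ge3}(1-\zeta_1(z_l))$. For $E_\ep=\Omega\cap\{r\le\ep\}$, \eqref{close} gives
\begin{equation}\label{small}
\mu(E_\ep)\le C\ep^4,\qquad\int_{E_\ep}Y\,d\mu\le C\ep^{4-\delta}.
\end{equation}

On $\Omega$ we have $b_1=\sk(z_1-z_2)+c(z_1)$ and $b_2=-\sk(z_1-z_2)+c(z_2)$, where $c$ is the field of the confinement and of the other particles. By Lemma \ref{l:far},
\begin{equation}\label{field}
|c(z_1)|+|c(z_2)|\le Y,\qquad|c(z_1)-c(z_2)|\le Yr .
\end{equation}
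The terms of $\cL[U]$ that differentiate $\Pi$ are bounded by $Y|U|$, by the pairing \eqref{sym}. Hence, with $Y$ independent of $U$,
\begin{equation}\label{model}
\big|\cL[U]-[L_0U]\big|\le Y\one_\Omega\big(|U|+r|\nabla_xU|+|\nabla_yU|+|\nabla_y^2U|\big).
\end{equation}

The following inequality of Hardy--Rellich type produces the two thresholds.

\begin{lem}\label{l:hardy}
The integral $\int_\Omega Yr^{-\alpha-2}|h|\,d\mu$ is at most $C\|h\|_p$ if $p>p_*$, and at most $C\|A^\sigma h\|_2$ if $\sigma>\alpha/2$.
\end{lem}

\begin{proof}
By \eqref{small}, $Yr^{-\alpha-2}\one_\Omega\in L^q$ for $q<4/(\alpha+2)$. The exponent conjugate to $4/(\alpha+2)$ is $p_*$, which proves the first claim.

For the second claim we may assume $\sigma\le1$. Repeat the construction \eqref{lift} with $\zeta_0$ in place of $\zeta_1$, now allowing $|y|\le3/4$. The pair stays in $\{|z|\le0.9\}$, so \eqref{small} and \eqref{model} hold with a larger event $\widetilde\Omega$. On $\Omega$ the new product equals $1$. Let $v_\ep\in\cS$ be obtained in this way from
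$$
\widetilde\chi(y)\,\zeta(4r)\,(r^2+\ep^2)^{-1},
$$
where $\widetilde\chi\ge0$ is a cutoff equal to $1$ on $\{|y|\le1/2\}$. We have $-L_0(r^2+\ep^2)^{-1}=4\ep^2(r^2+\ep^2)^{-3}$. Thus, for $\ep\le1/4$,
$$
Av_\ep\ge\tfrac12\ep^{-4}\one_{E_\ep}-h_\ep,\qquad h_\ep=Y(r^2+\ep^2)^{-1}\one_{\widetilde\Omega},
$$
and $\|v_\ep\|_2+\|h_\ep\|_2\le C\ep^{-\delta}$. Since $A^{-1}$ preserves positivity,
$$
0\le A^{-1}\one_{E_\ep}\le2\ep^4(v_\ep+A^{-1}h_\ep),\qquad\text{so}\qquad\|A^{-1}\one_{E_\ep}\|_2\le C\ep^{4-\delta}.
$$

Let $F=Y\one_{E_\ep}\operatorname{sgn}h$. Then $\|F\|_2\le C\ep^{2-\delta}$. From $|F|\le\ep^{-\delta}\one_{E_\ep}+Y\one_{\{Y>\ep^{-\delta}\}}$ we also get $\|A^{-1}F\|_2\le C\ep^{4-2\delta}$. By \eqref{interp},
$$
\int_{E_\ep}Y|h|\,d\mu\le\|A^{-\sigma}F\|_2\|A^\sigma h\|_2\le C\ep^{2+2\sigma-2\delta}\|A^\sigma h\|_2 .
$$
Multiply by $\ep^{-\alpha-2}$ and sum over dyadic $\ep\le1/4$. The region $r>1/4$ contributes at most $C\|h\|_2$.
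\end{proof}

For a real $\chi\in C_0^\infty(\{|y|<1/2\})$, $\chi\ne0$, define
$$
u=[\chi(y)\zeta(4r)\,r^{\alpha}\cos2\theta],\qquad g=[\chi(y)\zeta(4r)\,r^{-\alpha-2}\cos2\theta].
$$
By \eqref{roots} and \eqref{model},
\begin{equation}\label{ug}
|\cL u|\le Y,\qquad|g|+|\cL g|\le Yr^{-\alpha-2}\one_\Omega .
\end{equation}
Apply Lemma \ref{l:hardy} to $h=f$ and to $h=Lf$. It shows that
$$
\ell_\chi(f)=\int(g\,Lf-f\,\cL g)\,d\mu
$$
is a continuous linear functional on each space $\mathcal X$ of Theorem \ref{th:neg}\,(2).

\begin{lem}\label{l:u}
We have $u\in\Dom(L_p)$ for all $p<\infty$, and $\ell_\chi(u)<0$.
\end{lem}

\begin{proof}
Let $\omega_\ep(r)=\zeta(2r/\ep)$ with $\ep\le1/4$. Then $u_\ep=(1-\omega_\ep)u\in\cS$, and \eqref{model} gives $|Lu_\ep|\le Y+C\ep^{\alpha-2}\one_{E_\ep}$. Off $E_\ep$ we have $Lu_\ep=\cL u$. By \eqref{small}, $u_\ep\to u$ and $Lu_\ep\to\cL u$ in $L^2$. Thus $u\in\Dom(L)$ and $Lu=\cL u$. The first claim now follows from \eqref{ug}.

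Let $f\in\cS$ or $f=u$. Applying \eqref{ibp} to the tame field $(1-\omega_\ep)(g\nabla f-f\nabla g)$, we obtain
\begin{equation}\label{wronski}
\ell_\chi(f)=\lim_{\ep\to0}\frac12\int_\Omega\omega_\ep'(r)\,(g\,\partial_rf-f\,\partial_rg)\,d\mu .
\end{equation}
In particular,
$$
\ell_\chi(u)=-\sqrt5\,\lim_{\ep\to0}\int_\Omega|\omega_\ep'(r)|\,r^{-3}\,\Pi^2\chi^2\cos^22\theta\,d\mu .
$$
Restrict the integral to the event that $z_1,z_2$ are the only particles in $\{|z|\le4\}$, where $\Pi=1$. Put $\lambda_k=\int_{|z|\le4}|\varphi_k|^2<1$. The density of the pair on this event is the Janossy density
$$
\prod_{k<N}(1-\lambda_k)\cdot\det\Big[\sum_{k<N}\frac{\varphi_k(z_i)\overline{\varphi_k(z_j)}}{1-\lambda_k}\Big]_{i,j=1,2}.
$$
Keeping only $k=0,1$ in the Cauchy--Binet formula shows that this is at least $cr^2$. Since $dx=r\,dr\,d\theta$ and $\int|\omega_\ep'|\,dr=1$, we get $\ell_\chi(u)\le-c\int\chi^2dy$.
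\end{proof}

\begin{lem}\label{l:vanish}
$\ell_\chi(f)=0$ for every $f\in\cD_\infty\cap\mathcal X$.
\end{lem}

\begin{proof}
First consider any $f\in\cS$. By \eqref{sym}, $|\partial_rf|\le Yr$ and $|\partial_\theta f|\le Yr^2$. Hence the term $g\,\partial_rf$ contributes $O(\ep^{2-\alpha-\delta})$ to \eqref{wronski}. The other term is a constant multiple of
$$
\int fa_\ep\cos2\theta\,d\mu,\qquad a_\ep=\one_\Omega\,\Pi\,\chi(y)\,\omega_\ep'(r)\,r^{-\alpha-3}.
$$
Apply \eqref{ibp} to the tame field $fa_\ep\sin2\theta\;\partial_\theta$, which rotates the pair about its midpoint. Its divergence is $a_\ep(2f\cos2\theta+\partial_\theta f\sin2\theta)$. The mutual force of the pair is orthogonal to $\partial_\theta$, so $|b\cdot\partial_\theta|\le Yr^2$ by \eqref{field}. Therefore
$$
\Big|\int fa_\ep\cos2\theta\,d\mu\Big|\le\int Yr^2|a_\ep|\,d\mu\le C\ep^{2-\alpha-\delta}.
$$
Since $\alpha<2$, we conclude that $\ell_\chi(f)=0$.

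Now let $f\in\cD_\infty\cap\mathcal X$ depend only on the particles in $K\supset\{|z|\le4\}$. With $\tau_n$ as in \eqref{tau}, put $f_n=\tau_{3n}f\in\cS$. For $h\in\cS$,
$$
\int\tau_nh\,L(f-f_n)\,d\mu=\int(f-f_n)\,\cL(\tau_nh)\,d\mu=0 .
$$
Hence $\tau_nLf=\tau_nLf_n$. On $\Omega$ the function $\tau_n$ does not depend on $z_1,z_2$. So the preceding argument applies to $f_n$ with $\tau_n\Pi$ in place of $\Pi$, and gives
$$
\int\big(\tau_ng\,Lf-f\,\cL(\tau_ng)\big)d\mu=0 .
$$
The first and second partial derivatives of $\tau_n$ are bounded uniformly in $n$. Thus \eqref{ug} holds for $\tau_ng$ uniformly in $n$. Lemma \ref{l:hardy} and dominated convergence give $\ell_\chi(f)=0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:neg}.}
We begin with (2). By Lemma \ref{l:u}, $\ell_\chi\ne0$ on $\Dom(L_p)$. It is also nonzero on $\Dom(A^s)$, because $T_tu\in\Dom(A^s)$ and $T_tu\to u$ in $\Dom(L_6)$ as $t\to0$. Thus $\chi\mapsto\ell_\chi$ is an injective linear map into the dual of $\mathcal X$. By Lemma \ref{l:vanish}, its range annihilates $\cD_\infty\cap\mathcal X$. This proves (2).

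The first part of (1) is contained in Lemma \ref{l:ibp}. For $f\in\cP$, the function $Lf$ is a polynomial plus finitely many terms $PG$, where $P\in\cP$ and
$$
G=\lim_{n\to\infty}\sum_{i<j}\zeta_n(z_i)\zeta_n(z_j)\big(\nabla\phi(z_i)-\nabla\phi(z_j)\big)\cdot\sk(z_i-z_j),\qquad\phi\in C_0^\infty(\C).
$$
It suffices to show that $PG\in\Dom(A^\sigma)$ for $0<\sigma<1$. Define $G_\ep\in\cS$ by inserting the factor $1-\zeta((z_i-z_j)/\ep)$ and stopping at $n=\lceil C_0\log(1/\ep)\rceil$. For large $C_0$, \eqref{close} and Lemma \ref{l:far} give $\|P(G-G_\ep)\|_2\le C\ep^{2-\delta}$.

Let $K$ be a large fixed disc. For pairs in $K$, the derivatives of order $a=1,2$ of a summand of $G_\ep$ are at most $C\ep^{-\delta}|z_i-z_j|^{\delta-a}$. Derivatives in a variable $z_j\notin K$ are $O(|z_j|^{-2})$. The sum over $z_j\notin K$, and its derivatives in $z_i\in\operatorname{supp}\phi$, are bounded by $Y$ by Lemma \ref{l:far}. Hence
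$$
|L(PG_\ep)|\le Y\Big\{1+\ep^{-\delta}\!\!\sum_{\substack{i\ne j\\ z_i,z_j\in K}}\!\!\big(|z_i-z_j|^{\delta-2}+|b_i||z_i-z_j|^{\delta-1}\big)+\!\!\sum_{|z_j|\le2^{n+1}}\frac{1+|b_j|}{1+|z_j|^2}\Big\}.
$$

For $q<4$, the $L^q$ norm of $\sum_{z_j\in\Lambda}(1+|b_j|)$ is bounded uniformly over unit squares $\Lambda$. This is clear for finite $N$. For $N=\infty$ the norm is finite by \eqref{close} and Lemma \ref{l:far}. It does not depend on $\Lambda$, because $L$ commutes with translations and countably many functions $L\br{\phi,\xi}$ determine the $b_j$.

H\"older's inequality now gives $\|A(PG_\ep)\|_2\le C(\ep^{-\delta}+n)\le C\ep^{-\delta}$. By \eqref{interp},
$$
\|A^\sigma(PG_\ep-PG_{\ep/2})\|_2\le C\ep^{2-2\sigma-\delta}.
$$
This is summable over dyadic $\ep$, which proves (1). \qed

\section{Proof of Theorem \ref{th:pos}.}

Let $N<\infty$. We regard functions of the configuration as symmetric functions on $\C^N$, and $\mu$ as a measure on $\C^N$. For a pair $e=(i,j)$, $i<j$, write $z_e=z_i-z_j$ and $\nabla_e=\nabla_i-\nabla_j$. Let $Z$ be the set where some $z_e$ vanishes. Let $d_1\le d_2$ be the two smallest of the numbers $\min(|z_e|,1)$, with $d_2=1$ if $N=2$. Both are $\sqrt2$-Lipschitz. We fix
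$$
\gamma=0.48,\qquad\kappa=1-\gamma,\qquad\nu=\alpha-\gamma .
$$
Then $\kappa>1/2$, $\alpha<1+\gamma$ and $\nu<2-\alpha$.

Put $\br z=1+|z|$. We write $F\lesssim G$ if $F(z)\le C\br z^MG(z)$. Here $C$ and $M$ may depend on $N$, on the function $u$ below and on orders of differentiation, but not on $\ep$.

Let $\cC$ be the set of $u\in\bigcap_k\Dom(L^k)$ such that $L^ku$ is bounded for all $k\ge0$. It contains $\int\psi(t)T_tf\,dt$ for bounded $f$ and $\psi\in C_0^\infty(0,\infty)$. Thus $\cC$ is dense in $L^p$ and invariant under $T_t$, so it is a core of $L_p$. It is also a core of $A^s$: if $h\perp A^s\cC$, then $A^sT_th\perp\cC$, and so $h=0$.

Fix $u\in\cC$. Then
\begin{equation}\label{weak}
\frac12\int\nabla u\cdot\nabla\psi\,d\mu=-\int\psi\,Lu\,d\mu
\end{equation}
for every bounded $\psi$ of finite energy and bounded support that is locally Lipschitz off $Z$. For smooth $\psi$ this follows by symmetrization. The general case follows by mollifying after cutting off $\{d_1\le\ep\}$, since the cutoff has energy $O(\ep^2)$.

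By elliptic regularity $u$ is smooth off $Z$. Let $B_t(z)$ be a ball with $t\le\frac14\min(d_1(z),\br z^{-1})$. After rescaling it to unit size, the drift has bounded derivatives of all orders. The interior estimates therefore give, for smooth $v$,
\begin{align}
t^k|\nabla^kv(z)|&\le C\sum_{j=0}^kt^{2j}\sup_{B_t(z)}|\cL^jv|,\label{int1}\\
|\nabla v(z)|^2&\le\frac C{\mu(B_t(z))}\int_{B_t(z)}|\nabla v|^2d\mu+Ct^2\sup_{B_t(z)}|\cL v|^2.\label{int2}
\end{align}

The first lemma treats collisions of all multiplicities. It combines Lemma \ref{l:poin} with the classical comparison of a solution with a homogeneous extension.

\begin{lem}\label{l:holder}
$|\nabla u|\lesssim d_1^{-\kappa}$, and $|u(z)-u(z')|\lesssim|z-z'|^\gamma$ for $|z-z'|\le1$.
\end{lem}

\begin{proof}
For a partition $\fp$ of $\{1,\dots,N\}$, let $w_\fp$ be the product of $|z_e|^2$ over the pairs within blocks. Put $D=2N+\deg w_\fp$. By tensorization, Lemma \ref{l:poin} holds for the probability measure proportional to $w_\fp e^{-|z|^2}dz$ and for functions symmetric within blocks. Under this measure $|z|^2$ has mean $D/2$. Applying the inequality to $|z|\psi(z/|z|)$, we obtain on the unit sphere $S$
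\begin{equation}\label{sphere}
(D-1)\int_S\psi^2w_\fp\le\int_S|\nabla_S\psi|^2w_\fp
\end{equation}
for Lipschitz $\psi$ that are symmetric within blocks and satisfy $\int_S\psi w_\fp=0$. By cutting off $\{w_\fp=0\}$, this extends to bounded $\psi$ of finite energy that are smooth off that set.

Let $\lambda>0$ be a small constant depending only on $N$, and put
$$
I(a,t)=\frac{t^{2\kappa}}{\mu(B_t(a))}\int_{B_t(a)}|\nabla u|^2d\mu .
$$
Suppose that $R\le\lambda/\br a$, that $a_e=0$ within the blocks of $\fp$, and that $|a_e|\ge R/\lambda$ for all other pairs. We claim that
\begin{equation}\label{decay}
I(a,t)\le C\big(I(a,R)+1\big),\qquad t\le R .
\end{equation}
On $B_R(a)$ the ratio $w_N/w_\fp$ is constant up to a factor $1+O(\lambda)$, and $w_\fp$ is homogeneous about $a$. Put $E(t)=\int_{B_t(a)}|\nabla u|^2w_\fp\,dz$. Let $\bar u$ be the $w_\fp$-mean of $u$ on $\partial B_t(a)$. Let $v$ equal $u$ on this sphere, with $v-\bar u$ homogeneous of degree one about $a$. For almost every $t$, \eqref{sphere} gives
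$$
\int_{B_t(a)}|\nabla v|^2w_\fp\,dz\le\frac tD\Big(1+\frac1{D-1}\Big)E'(t)=\frac t{D-1}E'(t).
$$
Test \eqref{weak} with $(u-v)\one_{B_t(a)}$. Since $u$, $v$ and $Lu$ are bounded, we get
$$
E(t)\le\frac{1+C\lambda}{D-1}\,tE'(t)+Ct^D\le\frac{tE'(t)}{D-2\kappa}+Ct^D
$$
for small $\lambda$, because $2\kappa>1$. Hence $(t^{2\kappa-D}E)'\ge-Ct^{2\kappa-1}$, and \eqref{decay} follows.

Now fix $z\notin Z$, and put $t_0=\lambda/\br z$ and $t_1=\min(t_0,\lambda d_1(z))$. On balls near $z$ of radius $O(t_0)$ the measure $\mu$ is doubling, with a constant depending only on $N$. Indeed, the Gaussian factor is comparable to a constant there, and the other factor is a nonnegative polynomial of fixed degree.

Call $t\le t_0$ {\it good} if no $|z_e|$ lies in $(\lambda t,t/\lambda)$. Suppose that $[t,R]$ consists of good radii and $R\ge4t$. Then each pair has $|z_e|\le\lambda t$ or $|z_e|\ge R/\lambda$, and the first alternative defines a partition. Replace each coordinate of $z$ by the first coordinate of its block, and call the resulting point $a$. Then $|z-a|\le t$, so doubling and \eqref{decay} give
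$$
I(z,t)\le CI(a,2t)\le C\big(I(a,R/2)+1\big)\le C\big(I(z,R)+1\big).
$$
The radii that are not good lie in at most $\binom N2$ intervals, each with ratio of endpoints $\lambda^{-2}$. Across these intervals, and across short good intervals, doubling alone suffices. Thus $I(z,t_1)\le C(I(z,t_0)+1)$.

Caccioppoli's inequality, which follows from \eqref{weak}, gives $I(z,t_0)\lesssim1$. So \eqref{int2} proves the gradient bound. Consequently $\int_{B_t(z)}|\nabla u|\lesssim t^{2N-\kappa}$ for Lebesgue measure and bounded $t$. Since $Z$ has codimension two, $u\in W^{1,1}_{\rm loc}(\C^N)$. Morrey's lemma \cite[Theorem 7.19]{GT} now gives the H\"older bound.
\end{proof}

\begin{lem}\label{l:reg}
$|\nabla u|\lesssim d_2^{\gamma-1}$, and $|\nabla^ku|\lesssim d_1^{\alpha-k}d_2^{-\nu}$ for $k\ge2$.
\end{lem}

\begin{proof}
Fix $z\notin Z$ and put $\varrho=\frac1{10}\min(d_2(z),\br z^{-1})$. If $d_1(z)\ge\varrho/10$, then $d_2\lesssim d_1$. In this case Lemma \ref{l:holder} and \eqref{int1}, applied to $u-u(z)$, give $|\nabla^ku|\lesssim d_1^{\gamma-k}$ for $k\ge1$. This suffices.

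Otherwise, let $(1,2)$ be the closest pair, and let $a$ be the projection of $z$ onto $\{z_1=z_2\}$. On $B_\varrho(a)$ all other pairs are at distance at least $8\varrho$. Rescale this ball to the unit ball. Use orthogonal coordinates $(x,y)\in\C\times\R^{2N-2}$, where $x=re^{i\theta}$ is the relative coordinate of the pair. Then
$$
\varrho^2\cL=L_0+\tfrac12\Delta_y+c\cdot\nabla ,
$$
where $c$ and all its derivatives are bounded.

Let $v=\varrho^{-\gamma}(u-u(a))$. It is continuous and even in $x$. By Lemma \ref{l:holder}, $|v|\lesssim1$ and $|\nabla v|\lesssim r^{-\kappa}$. Multiply $v$ by a radial cutoff that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. Let $v_m(r,y)$, $m\in2\mathbb Z$, be the Fourier coefficients in $\theta$ of the product. For some $\Gamma\lesssim1$ independent of $m$,
$$
\Big|\Big(\partial_r^2+\frac3r\partial_r-\frac{m^2}{r^2}+\Delta_y\Big)v_m\Big|\le\Gamma r^{-\kappa}.
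$$
This operator maps $r^{2-\kappa}$ to $(q-m^2)r^{-\kappa}$, where $q=(2-\kappa)(4-\kappa)\in(4,16)$. For $m\ne0$ the function $v_m$ is continuous and vanishes on the boundary of $\{0<r<1,\ |y|<1\}$. The maximum principle gives
$$
|v_{\pm2}|\le\Gamma\,\frac{r^\alpha-r^{2-\kappa}}{q-4},\qquad
|v_m|\le\Gamma\,\frac{r^{2-\kappa}}{m^2-q}\quad(|m|\ge4).
$$
Summing over $m$, we get $|v-v_0|\lesssim r^\alpha$ on the ball of radius $1/2$.

Regard $v_0$ as a function on $\R^4\times\R^{2N-2}$ that is radial in the first factor. It is bounded and compactly supported. Its Laplacian is at most $\Gamma r^{-\kappa}$ in modulus, also as a distribution, because $\{r=0\}$ has codimension four. The mean of $r^{-\kappa}$ over any ball of radius $t$ is $O(t^{-\kappa})$. The Newton potential representation therefore gives $\|v_0\|_{C^{1,1-\kappa}}\lesssim1$.

By radial symmetry, the first-order Taylor polynomial $P$ of $v_0$ at the origin depends only on $y$. Since $\alpha<2-\kappa$, we obtain
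$$
|v-P|\lesssim(r+|y|)^\alpha,\qquad|\nabla P|\lesssim1 .
$$
The point $z$ has $y=0$ and $r=d_1(z)/(\sqrt2\varrho)<1/10$. For $j\ge1$ we have $|(\varrho^2\cL)^j(v-P)|\lesssim r^{2-2j}$. So \eqref{int1}, on the rescaled ball of radius $r/4$ about this point, gives $|\nabla^k(v-P)|\lesssim r^{\alpha-k}$ for $k\ge1$. Scaling back and using $\varrho^{-1}\lesssim d_2^{-1}$ completes the proof.
\end{proof}

Next we convert pointwise bounds into bounds on norms. Sums over $t$ run through $1,\frac12,\frac14,\dots$.

\begin{lem}\label{l:norm}
Let $H>0$ be nonincreasing, with $H(t/2)\le4H(t)$. Let $F$ be symmetric and smooth off $Z$, and suppose that
\begin{equation}\label{F}
|\nabla^kF|\lesssim H(d_1)\,d_1^{-k}d_2^{-\nu},\qquad k=0,1,2 .
\end{equation}
Then, for $0\le\sigma\le1$,
$$
\|F\|_{p_*}\le C\sum_tH(t)\,t^{2-\alpha},\qquad\|A^\sigma F\|_2\le C\sum_tH(t)\,t^{2-2\sigma}.
$$
In particular, $F\in\Dom(A^\sigma)$ if the last sum is finite.
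\end{lem}

\begin{proof}
For $e\ne e'$ the linear forms $z_e$ and $z_{e'}$ are linearly independent, and $w_N$ contains the factor $|z_e|^2|z_{e'}|^2$. Since $\nu p_*<4$, it follows that for every $M$
$$
\int_{\{d_1\le t\}}\br z^Md_2^{-\nu p_*}\,d\mu\le Ct^4 .
$$
The function $d=(1+\sum_e|z_e|^{-2})^{-1/2}$ is comparable to $d_1$ and satisfies $|\nabla^kd|\le Cd^{1-k}$. Write $F=\sum_tF_t$, where $F_t=(\zeta(d/t)-\zeta(2d/t))F$. Each $F_t$ is smooth with polynomially bounded derivatives up to order two, so it lies in $\Dom(L)$ by a cutoff at infinity. Using $|b|\lesssim d_1^{-1}$, we obtain
$$
\|F_t\|_{p_*}\le CH(t)\,t^{4/p_*},\qquad\|F_t\|_2\le CH(t)\,t^2,\qquad\|AF_t\|_2\le CH(t).
$$
Now use $4/p_*=2-\alpha$ and \eqref{interp}, and sum over $t$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:pos}.}
Necessity follows from Theorem \ref{th:neg}. Let $\mathcal X_*$ be $\Dom(L_{p_*})$ or $\Dom(A^{s_*})$. We show that each $u\in\cC$ lies in the closure of $\cP$ in $\mathcal X_*$. This proves sufficiency for all $p\le p_*$ and $s\le s_*$, because the graph norms are then weaker and $\cC$ is a core. We apply Lemma \ref{l:norm} with $\sigma=s_*-1=\alpha/2$, for which its two sums coincide.

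For smooth symmetric $f$,
\begin{equation}\label{pairform}
\cL f=\tfrac12\Delta f-z\cdot\nabla f+\sum_e\sk(z_e)\cdot\nabla_ef,\qquad\nabla_ef=0\ \text{ on }\{z_e=0\}.
\end{equation}
Lemma \ref{l:norm} with constant $H$ therefore gives
$$
\|f\|_{\mathcal X_*}\le C\max_{k\le4}\sup_z\br z^{-1}|\nabla^kf(z)| .
$$
In the norm on the right, every $f\in C_b^\infty(\C^N)$ is a limit of linear combinations of products $\phi_1(z_1)\cdots\phi_N(z_N)$ with $\phi_i\in C_0^\infty(\C)$. The symmetrization of such a product is in $\cP$, by inclusion and exclusion. Hence the closure of $\cP$ contains all symmetric functions in $C_b^\infty(\C^N)$.

In particular it contains the convolution $u_\ep$ of $u$ with a standard radial mollifier supported in $B_\ep(0)$, for $\ep\le1/8$. We claim that $F=Lu_\ep-Lu$ satisfies \eqref{F}, uniformly in $\ep$, with
$$
H(t)=\ep\,(t+\ep)^{\alpha-3}.
$$

Where $d_1\ge4\ep$, Lemma \ref{l:reg} gives $|\nabla^k(u_\ep-u)|\lesssim\ep\,d_1^{\alpha-k-1}d_2^{-\nu}$ for $k\ge1$. The claim follows there from $|\nabla^kb|\lesssim d_1^{-1-k}$.

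Let $d_1(z)<4\ep$. Since $Lu\in\cC$, \eqref{int1} gives $|\nabla^kLu|\lesssim d_1^{-k}$. So only $Lu_\ep$ needs to be estimated. Put $\Theta=\ep^{\alpha-2}(d_2(z)+\ep)^{-\nu}$. The means of $d_1^{\alpha-2}d_2^{-\nu}$ and $d_2^{\gamma-1}$ over $B_{5\ep}(z)$ are at most $C\Theta$ and $C(d_2(z)+\ep)^{\gamma-1}$, respectively. If $d_2(z)\ge10\ep$, this holds because $d_2$ is comparable to $d_2(z)$ on the ball. Otherwise it follows by integrating in the independent variables $z_e,z_{e'}$.

As $Z$ has codimension two, Lemma \ref{l:reg} shows that $u\in W^{2,1}_{\rm loc}(\C^N)$. It also shows that on $B_{4\ep}(z)$
$$
|\nabla u_\ep|\lesssim(d_2(z)+\ep)^{\gamma-1}\le(d_2(z)+\ep)\,\Theta,\qquad|\nabla^{2+k}u_\ep|\lesssim\ep^{-k}\Theta\quad(k\ge0).
$$
It follows that $|\nabla_eu_\ep(z)|\lesssim|z_e|\,\Theta$ for every $e$. If $|z_e|\le4\ep$, use the bound on $\nabla^2u_\ep$ and the vanishing in \eqref{pairform}. If $|z_e|>4\ep$, use the bound on $\nabla u_\ep$ and $|z_e|\ge(d_2(z)+\ep)/2$. Differentiating \eqref{pairform} now gives $|\nabla^kLu_\ep(z)|\lesssim d_1^{-k}\Theta$ for $k\le2$. This proves the claim.

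Finally,
$$
\sum_tH(t)\,t^{2-\alpha}\le\sum_{t\le\ep}(t/\ep)^{2-\alpha}+\sum_{t>\ep}\ep/t\le C .
$$
By Lemma \ref{l:norm}, the family $u_\ep$ is bounded in the reflexive space $\mathcal X_*$. It converges to $u$ in $L^2(\mu)$, and hence weakly in $\mathcal X_*$. The closure of the subspace $\cP$ is weakly closed, so it contains $u$. \qed

\begin{thebibliography}{99}\small
\bibitem{BF} T. H. Baker and P. J. Forrester, The Calogero--Sutherland model and generalized classical polynomials, Comm. Math. Phys. {\bf188} (1997), 175--216.
\bibitem{BCF} F. Bolley, D. Chafa\"{\i} and J. Fontbona, Dynamics of a planar Coulomb gas, Ann. Appl. Probab. {\bf28} (2018), 3152--3183.
\bibitem{Cha} D. Chafa\"{\i}, An optimal Poincar\'e inequality for the complex Ginibre log-gas, arXiv:2608.19358.
\bibitem{CFV} G. Cora, G. Fioravanti and S. Vita, Schauder estimates for elliptic equations degenerating on lower dimensional manifolds, arXiv:2501.19033.
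\bibitem{Ebe} A. Eberle, {\it Uniqueness and non-uniqueness of semigroups generated by singular diffusion operators}, Lecture Notes in Math. 1718, Springer, 1999.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\it Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.
\bibitem{Gin} J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, J. Math. Phys. {\bf6} (1965), 440--449.
\bibitem{KOT} Y. Kawamoto, H. Osada and H. Tanemura, Uniqueness of Dirichlet forms related to infinite systems of interacting Brownian motions, arXiv:1711.07796.
\bibitem{Lis} V. Liskevich, On the uniqueness problem for Dirichlet operators, J. Funct. Anal. {\bf162} (1999), 1--13.
\bibitem{MSS} G. Metafune, M. Sobajima and C. Spina, Elliptic and parabolic problems for a class of operators with discontinuous coefficients, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) {\bf19} (2019), 601--654.
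\bibitem{Nag} R. Nagel (ed.), {\it One-parameter semigroups of positive operators}, Lecture Notes in Math. 1184, Springer, 1986.
\bibitem{O12} H. Osada, Infinite-dimensional stochastic differential equations related to random matrices, Probab. Theory Related Fields {\bf153} (2012), 471--509.
\bibitem{O13} H. Osada, Interacting Brownian motions in infinite dimensions with logarithmic interaction potentials, Ann. Probab. {\bf41} (2013), 1--49.
\bibitem{OT} H. Osada and H. Tanemura, Cores of Dirichlet forms related to random matrix theory, Proc. Japan Acad. Ser. A {\bf90} (2014), 145--150; arXiv:1405.4304.
\bibitem{Sos} A. Soshnikov, Determinantal random point fields, Russian Math. Surveys {\bf55} (2000), 923--975.
\bibitem{Suz} K. Suzuki, Spectral gap for unlabelled Ginibre interacting Brownian motion, arXiv:2608.17437.
\end{thebibliography}

\end{document}
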